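# Sharp limits of skeptical inference in multi-label ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multi-label ranking when uncertainty is described by a credal set. We determine how far a maximal ranking can be from being E-admissible, and prove that this is also the tolerance at which maximality becomes tractable. For every credal set, each maximal ranking has at most twice the Bayes risk under some member of the set. The factor 2 is attained, and testing maximality within any smaller factor is NP-hard. For a credal set generated by $k$ distributions on $m\ge k$ labels, the additive threshold has order $k^{3/2}$, whatever the number of labels. We find its order for all $m$ and $k$, and also for mixtures of $k$ label-independent interval models. At these tolerances, a set containing all maximal rankings can be listed with polynomial delay.

## 1. Introduction

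In multi-label classification, several labels may be relevant to the same instance, as when a document has several topics. A learner often reports an ordering of the $m$ labels. It is then charged the rank loss, the number of pairs in which an irrelevant label precedes a relevant one. Under a known distribution, it is optimal to sort the labels by their marginal probabilities [2].

A learner that is unsure of the distribution may prefer a more cautious answer. Pillai et al. [3] and Nguyen and Hüllermeier [4] allow partial abstention under a single estimated model. With a set of distributions, the usual answer is a set of predictions, selected by maximality or by E-admissibility [5]. Destercke [6] gives outer approximations from marginal intervals, and Carranza Alarcón and Destercke [7] treat exact inference for the Hamming loss.

Our starting point is the work of Carranza Alarcón and Nguyen [1], who seek efficient skeptical inference for the rank loss. They show that dominance depends only on the marginals, and find that the two rules coincide under label independence. For general credal sets they propose an enumeration with conjectured cost $O(m!^{1.8})$. This leaves two questions. How different are the two rules without independence? How accurately can maximality be computed in polynomial time?

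We show that the questions have the same answer. In relative error it is exactly a factor 2 (Theorem 1). In additive error it has the following order, where $\delta$ bounds the imprecision of each marginal (Theorems 2 and 3).

| Number of generators | $k$ distributions | $k$ label-independent interval models |
|---|---|---|
| $2\le k\le m$ | $\delta k^{3/2}$ | $\delta m\sqrt k$ |
| $m\le k\le 2^m$ | $\delta m^{3/2}\sqrt{\log(2k/m)}$ | $\delta m^{3/2}\sqrt{\log(2k/m)}$ |
| $k\ge 2^m$ | $\delta m^2$ | $\delta m^2$ |

Every maximal ranking is Bayes-optimal up to this error for some member of the credal set, and this property is tested by one linear program. Each entry is attained up to an absolute constant. When $k$ and $m$ are polynomially related, no polynomial-time test improves on it by more than an absolute constant, unless P = NP.

The two rules are known to agree when the set of decisions is convex [8], and versions with a tolerance appear in [9]. Our problem is therefore to replace a randomized ranking by a single one. Additive rounding of assignments, with errors that grow with $m$, goes back to [10], and a related min–max scheduling problem is studied in [11].

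Several of our tools come from elsewhere. The rounding behind the factor 2 is a fractional form of a result of Balcan et al. [12]. The additive upper bounds carry Spencer's theorem [13] over to rankings. They use the walk of Lovett and Meka [14] in the deterministic form of Levy et al. [15]; see [16, 17] for rounding on faces of matroid polytopes. The additive hardness proof builds on the idea of Charikar et al. [18] of composing a gap problem with a Hadamard matrix.

Section 2 fixes the setting. Section 3 treats general credal sets, finitely generated ones, imprecise probabilistic trees and label independence. The proofs are in the appendix.

## 2. Preliminaries

### 2.1. Multi-label ranking

We identify the labels with $[m]=\{1,\dots,m\}$. A ranking $\sigma$ puts label $\sigma(a)$ in position $a$, and its *position vector* is $r_\sigma=(\sigma^{-1}(i))_{i\in[m]}$. If $y\in\{0,1\}^m$ has $|y|$ relevant labels, the rank loss is

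$$\ell(\sigma,y)=\sum_{a<b}\mathbb 1[y_{\sigma(a)}<y_{\sigma(b)}]=\langle y,r_\sigma\rangle-\binom{|y|+1}{2}.\tag{1}$$

Fix a query instance. For a distribution $P$ on $\{0,1\}^m$, let $p_i=P(Y_i=1)$, let $R_P(\sigma)=\mathbb E_P\,\ell(\sigma,Y)$, and let $R_P^*=\min_\tau R_P(\tau)$. Since $P(Y_j>Y_i)-P(Y_i>Y_j)=p_j-p_i$, sorting by marginals orders every pair optimally. Hence

$$R_P^*=\sum_{i<j}\min\{P(Y_i>Y_j),P(Y_j>Y_i)\},\qquad R_P(\sigma)-R_P^*=\sum_{a<b}\big(p_{\sigma(b)}-p_{\sigma(a)}\big)_+.\tag{2}$$

The convex hull of the position vectors is the *permutohedron* $\Pi$. We use two standard facts [19].

- $\Pi$ is defined by $\sum_{i\in S}x_i\ge\binom{|S|+1}2$ for all $S\subseteq[m]$, with equality for $S=[m]$.
- Its faces correspond to ordered partitions of the labels into blocks. The blocks receive consecutive intervals of positions, and the face is the product of the permutohedra of these intervals.

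By (1), the loss and the risk extend to nonnegative affine functions on $\Pi$.

### 2.2. Skeptical inferences with credal sets

#### 2.2.1. Uncertainty representation

A credal set $\mathcal P$ is a nonempty closed convex set of distributions on $\{0,1\}^m$. Let $K\subseteq[0,1]^m$ be its set of marginal vectors. The *width* of $\mathcal P$ is $\max_{p,q\in K}\|p-q\|_\infty$, the largest difference between the upper and lower probability of a label.

#### 2.2.2. Decision rules

A ranking $\tau$ *dominates* $\sigma$ if $R_P(\tau)<R_P(\sigma)$ for all $P\in\mathcal P$. A ranking is *maximal* if no ranking dominates it. It is *E-admissible* if it minimizes $R_P$ for some $P\in\mathcal P$. We measure the failure of these properties by

$$\mu(\sigma)=\max_\tau\min_{P\in\mathcal P}\big[R_P(\sigma)-R_P(\tau)\big],\qquad \rho(\sigma)=\min_{P\in\mathcal P}\big[R_P(\sigma)-R_P^*\big].$$

Thus $\sigma$ is maximal exactly when $\mu(\sigma)=0$, and E-admissible exactly when $\rho(\sigma)=0$.

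## 3. Skeptical inference for the rank loss

### 3.1. General case

Both quantities maximize the same function.

**Lemma 1.** *Let $g(x)=\min_{p\in K}\langle p,r_\sigma-x\rangle$. Then $\mu(\sigma)=\max_\tau g(r_\tau)$ and $\rho(\sigma)=\max_{x\in\Pi}g(x)$. In particular, $0\le\mu(\sigma)\le\rho(\sigma)$.*

A credal set is *listed* if it is given as the convex hull of finitely many distributions, each specified by its support and rational probabilities.

**Theorem 1.**

*(a) For every credal set $\mathcal P$ and every maximal ranking $\sigma$, some $P\in\mathcal P$ satisfies $R_P(\sigma)\le2R_P^*$.*

*(b) The factor 2 cannot be lowered, even with four labels and two generators.*

*(c) Fix $0<\varepsilon<1$. Given a listed credal set and a ranking $\sigma$, it is NP-hard to distinguish the case where $\sigma$ is maximal from the case where some ranking $\tau$ satisfies $(2-\varepsilon)R_P(\tau)<R_P(\sigma)$ for all $P\in\mathcal P$.*

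The following example proves (b).

**Example 1.** Let $P_1$ be the point mass at $(1,1,0,1)$. Let $P_2$ be uniform on $(1,1,1,0)$ and $(0,1,0,0)$, and let $\mathcal P$ be their convex hull.

| Ranking | Risk under $P_1$ | Risk under $P_2$ |
|---|---|---|
| $\sigma=1234$ | $1$ | $1/2$ |
| $\tau_1=2143$ | $0$ | $1/2$ |
| $\tau_2=2134$ | $1$ | $0$ |

A ranking that beats $\sigma$ under $P_1$ puts label 3 last, so its risk under $P_2$ is at least $1/2$. Thus $\sigma$ is maximal. Yet every $P\in\mathcal P$ satisfies
$$0<R_P(\sigma)=R_P(\tau_1)+R_P(\tau_2),$$
and hence $R_P(\sigma)\ge2R_P^*$. Taking $x=\frac13r_{\tau_1}+\frac23r_{\tau_2}$ in Lemma 1 also gives $\rho(\sigma)\ge1/3$.

Bounds of this kind lead to an inference procedure. For rational $\alpha,\Delta\ge0$, define
$$\mathcal E_{\alpha,\Delta}=\{\sigma:\ R_P(\sigma)\le(1+\alpha)R_P^*+\Delta\text{ for some }P\in\mathcal P\}.$$

**Algorithm 1.** Search depth first through the prefixes $(i_1,\dots,i_s)$ of rankings. Enter a prefix only if

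$$\min_{P\in\mathcal P}\Big[\sum_{a\le s}\ \sum_{j\notin\{i_1,\dots,i_a\}}(p_j-p_{i_a})_+-\alpha R_P^*\Big]\le\Delta.\tag{3}$$

Output every prefix of length $m$ that is entered.

**Proposition 1.** *For a listed credal set, membership in $\mathcal E_{\alpha,\Delta}$ is decided by one linear program of polynomial size. Algorithm 1 lists exactly $\mathcal E_{\alpha,\Delta}$, with a delay of $O(m^2)$ such programs. If $\alpha=0$, it suffices to have a description of $K$ by linear inequalities, possibly with auxiliary variables.*

By Theorem 1(a), $\mathcal E_{1,0}$ contains every maximal ranking. The problem in Theorem 1(c) is therefore solvable in polynomial time at $\varepsilon=0$.

### 3.2. Inference using finitely many distributions

Suppose now that $\mathcal P$ is the convex hull of at most $k$ distributions, such as the predictions of $k$ fitted models [20]. We assume nothing about the dependence between labels. Put

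$$n=\min\{m,k\},\qquad \Lambda=\sqrt{n\,\min\{n,\log_2(2k/n)\}}.$$

We need two geometric facts. The first also covers the *sectors* of $\Pi$ at $\sigma$, which are used in Section 3.4. These are the polytopes
$$\{x\in\Pi:\ s_i(r_\sigma(i)-x_i)\ge0\text{ for all }i\},\qquad s\in\{-1,1\}^m.$$

**Lemma 2.** *Let $Q$ be $\Pi$ or a sector. Every vertex of $Q$ is a position vector. On a face of dimension $d$, at most $2d$ coordinates vary. If $Q=\Pi$, each of them varies by at most $d$.*

**Lemma 3.** *Let $F\subset\mathbb R^m$ be a polytope of dimension at most $n$, on which every coordinate varies by at most $D$. Suppose that at most $2d$ coordinates vary on each face of dimension $d$. For all $x\in F$ and $a_1,\dots,a_k\in[-1,1]^m$, some vertex $v$ of $F$ satisfies*
$$\langle a_j,v-x\rangle\le71\,D\Lambda\qquad\text{for all }j.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $m\ge4$, $k\ge2$ and $0<\delta\le1$. Consider credal sets of width at most $\delta$ that are generated by at most $k$ distributions.*

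*(a) Every ranking satisfies $\rho(\sigma)-\mu(\sigma)\le71\,\delta n\Lambda$. In particular, every maximal ranking has regret at most $71\,\delta n\Lambda$ under some member of the credal set.*

*(b) Some such credal set has a maximal ranking with $\rho(\sigma)\ge c\,\delta n\Lambda$.*

*(c) Fix a rational $\delta$, a constant $0<\gamma<1$, and a polynomial-time computable $k=k(m)$ with $m^\gamma\le k\le m^{1/\gamma}$. Given $\sigma$ and the marginal vectors of the generators, it is NP-hard to distinguish $\mu(\sigma)=0$ from $\mu(\sigma)\ge c\,\delta n\Lambda$.*

Run Algorithm 1 with $\alpha=0$ and a rational $\Delta$ between $71\,\delta n\Lambda$ and $72\,\delta n\Lambda$. It outputs every maximal ranking, and no ranking that is dominated by a margin above $\Delta$. For fixed $k$ this tolerance stays bounded as labels are added, although the loss ranges up to $\lfloor m^2/4\rfloor$. By (c), a polynomial-time membership test with these guarantees can improve only the constant, unless P = NP. We have not optimized the constants.

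### 3.3. Inference using an imprecise probabilistic tree

An imprecise probabilistic tree, the general model used in [1], gives an interval for the probability of each label conditionally on the values of the preceding ones. Its credal set consists of all compatible joint distributions. For these models the two rules can differ by a constant fraction of the range of the loss.

**Proposition 2.** *There is an absolute constant $c'>0$ such that, for every $m\ge10$, some imprecise probabilistic tree on $m$ labels has a maximal ranking with $\rho(\sigma)\ge c'm^2$.*

### 3.4. The case of label independence

An *interval model* is the set of product distributions whose marginals lie in a box $\prod_i[l_i,u_i]$. We consider convex hulls of $k$ such models, which arise when several imprecise binary relevance classifiers are pooled. Then $K$ consists of the vectors $p$ with
$$\sum_j\theta_jl^j\le p\le\sum_j\theta_ju^j$$
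for some probability vector $\theta$. Proposition 1 therefore applies with $\alpha=0$.

**Theorem 3.** *For one interval model, $\mu(\sigma)=\rho(\sigma)$ for every ranking $\sigma$. For convex hulls of at most $k\ge2$ interval models, given by their boxes, all three parts of Theorem 2 hold with $m\Lambda$ in place of $n\Lambda$.*

The first assertion strengthens the equality of the maximal and E-admissible sets in [1, Proposition 5]. The argument in [1] passes through intervals of ranks, which can admit additional rankings [21, Section 5.2]. Our proof does not use them.

The second assertion shows that pooling just two interval models can already create a gap of order $\delta m$. For every subexponential $k$, however, the gap remains $o(m^2)$.

## Appendix A. Supplemental material

**Proof of Lemma 1.** By (1), $R_P(\sigma)-R_P(\tau)=\langle p,r_\sigma-r_\tau\rangle$. This gives the formula for $\mu$. It also gives $\rho(\sigma)=\min_{p\in K}\max_{x\in\Pi}\langle p,r_\sigma-x\rangle$, and the minimax theorem exchanges the two operations. ∎

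**Proof of Theorem 1.** (a) We first show that if $x\in\Pi$ and $\tau$ sorts its coordinates increasingly, then $2x-r_\tau\in\Pi$.

Relabel so that $\tau$ is the identity. In the hyperplane $\sum_ix_i=\binom{m+1}2$, the sorted points of $\Pi$ form the polytope
$$x_i\le x_{i+1},\qquad x_1+\dots+x_i\ge\binom{i+1}2\qquad(1\le i<m).$$
If the second constraint is tight at $i$, then $x_i\le i$ and $x_{i+1}\ge i+1$, so the first is not tight. A vertex has at least $m-1$ tight constraints, hence exactly one for each $i$.

A vertex is therefore constant on consecutive blocks, and equals the mean position on each block. For such a point, $2x-r_\tau$ is the position vector that reverses every block. The claim follows by convexity. Consequently, for every $P$,
$$R_P(\tau)=2R_P(x)-R_P(2x-r_\tau)\le2R_P(x).$$

Now suppose that $R_P(\sigma)>2R_P^*$ for all $P\in\mathcal P$. By compactness and the minimax theorem, a single $x\in\Pi$ satisfies $R_P(\sigma)>2R_P(x)$ for all $P\in\mathcal P$. The ranking that sorts $x$ then dominates $\sigma$.

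(b) See Example 1.

(c) We use the following theorem [22]. For each fixed $w\ge1$, given a formula with $2w+1$ literals per clause, it is NP-hard to distinguish whether some assignment satisfies at least $w$ literals in every clause, or the formula is unsatisfiable. Choose $w$ with $(2w+1)/(w+1)>2-\varepsilon$.

Let the variables be $z_1,\dots,z_\nu$, and add a variable $z_0$. Give $z_i$ the labels $2i+1$ and $2i+2$. A ranking makes $z_i$ true if it puts $2i+2$ before $2i+1$. Let $\sigma$ be the identity, which makes every variable false.

For a literal $L$ on $z_i$, define $y^L$ to be 1 on all earlier pairs and 0 on all later pairs. On the pair of $z_i$ it is $(0,1)$ if $L$ is positive, and $(1,0)$ otherwise. Then
$$\ell(\tau,y^L)\ge\mathbb 1[\tau\text{ makes }L\text{ false}],$$
with equality if $\tau$ keeps each pair in its own two positions.

For a clause $C$ with $q$ negative literals, put weight 1 on $y^L$ for each literal $L$ of $C$, and weight $q$ on $y^{z_0}$. Divide by the total weight $W_C$ to obtain a distribution $P_C$. Then $R_{P_C}(\sigma)=(2w+1)/W_C$. Let $\mathcal P$ be the convex hull of the $P_C$.

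If the formula is unsatisfiable, every ranking $\tau$ falsifies some clause $C$. For that clause $R_{P_C}(\tau)\ge R_{P_C}(\sigma)$, so $\sigma$ is maximal.

In the other case, encode the good assignment by swaps within pairs, with $z_0$ true. The resulting ranking has risk at most $(w+1)/W_C$ under each $P_C$. The required inequality holds for every generator, and hence on $\mathcal P$. ∎

**Proof of Proposition 1.** For fixed $P$, the best completion of a prefix sorts the remaining labels by their marginals. By (2), its regret is the double sum in (3). So (3) holds exactly when the prefix extends to a member of $\mathcal E_{\alpha,\Delta}$.

The search thus has no dead ends. Its depth and branching are at most $m$, which gives the delay. By (2), the objective in (3) is a sum of $O(m^2)$ maxima of two linear functions of the mixture weights, so minimizing it is a linear program. For $\alpha=0$ it depends only on $p$. ∎

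**Proof of Lemma 2.** Take $x$ in the relative interior of a face of $Q$ of dimension $d$. Let $S_1,S_2,\dots$ be the blocks of the smallest face of $\Pi$ containing $x$. Put $Z=\{i:x_i=r_\sigma(i)\}$ if $Q$ is a sector, and $Z=\emptyset$ if $Q=\Pi$.

The directions of the face of $Q$ are the vectors that vanish on $Z$ and sum to zero on every block. Hence
$$d=\sum_b\big(|S_b\setminus Z|-1\big)_+.$$
Only coordinates in sets $S_b\setminus Z$ of size at least two can vary, and there are at most $2d$ of them. If $Q=\Pi$, a coordinate in $S_b$ varies by $|S_b|-1\le d$.

Suppose that $d=0$. In each block, all coordinates except at most one equal those of $r_\sigma$. They are distinct integers in the block's interval of positions. The sum over the block forces the remaining coordinate, if there is one, to be the missing integer. So $x$ is a position vector. ∎

**Proof of Lemma 3.** Any vertex has error at most $2nD$. It therefore suffices to prove the bound $71D\sqrt{n\log_2(2k/n)}$. We move $x$ in phases, always within its current smallest face.

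*One phase.* Suppose the phase starts on a face of dimension $d\ge8$. Discard the coordinates that are constant on this face, so that $\|a_j\|_2^2\le2d$. The displacement $u$ since the start of the phase satisfies $\|u\|_2^2\le2dD^2$. Define
$$h=\ln(8ek/d),\qquad\theta=\frac{\sqrt{h/d}}{4D},\qquad w_j=\exp\big(\theta\langle a_j,u\rangle-8\theta^2\|u\|_2^2\big),\qquad W=\sum_jw_j.$$
Initially $W=k$.

While the current face has dimension above $d/2$, consider its directions that are orthogonal to $u$ and to the $\lfloor d/8\rfloor$ vectors $a_j$ of largest weight. They form a space of dimension at least $d/4$. By averaging over an orthonormal basis and then choosing a sign, we find a unit vector $y$ in this space with
$$\sum_jw_j\langle a_j,y\rangle^2\le8W,\qquad\sum_jw_j\langle a_j,y\rangle\le0.$$

Move by $sy$, where $s\le1/(\theta\sqrt{2d})$ is as large as the face allows. This raises $\|u\|_2^2$ by $s^2$. Each step either has full length or lowers the dimension, so the phase ends.

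We have $|\theta s\langle a_j,y\rangle|\le1$, and $e^z\le1+z+z^2$ on $[-1,1]$. The new total weight is thus at most
$$e^{-8\theta^2s^2}(1+8\theta^2s^2)W\le W.$$
The $\lfloor d/8\rfloor$ largest weights do not increase. Every other weight is at most $8k/d$ before the step, and grows by a factor of at most $e$. So $w_j\le e^h$ throughout. At the end of the phase,
$$\langle a_j,u\rangle\le16\,\theta dD^2+h/\theta=8D\sqrt{dh}.$$

*All phases.* Phase $i=0,1,\dots$ starts in dimension at most $n2^{-i}$, and $d\ln(8ek/d)$ is increasing for $d\le k$. Put $h_0=\ln(8ek/n)>3$. The total error of the phases is at most
$$8D\sqrt{nh_0}\sum_{i\ge0}2^{-i/2}\sqrt{1+i/4}\le36D\sqrt{nh_0}.$$
Once the dimension is at most 7, move to any vertex of the current face. This costs at most $2D\min\{7,n\}\le4D\sqrt{nh_0}$. Finally, $40\sqrt{h_0}\le71\sqrt{\log_2(2k/n)}$. ∎

**Proof of the upper bounds in Theorems 2 and 3.** For Theorem 2, let $Q=\Pi$, and let $q_1,\dots,q_k$ be the marginal vectors of the generators.

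For Theorem 3, let $Q$ be a sector containing a maximizer of $g$. Let $q_j$ be the corner of box $j$ that takes the lower endpoint where $s_i=1$ and the upper endpoint elsewhere.

In both cases $g(x)=\min_j\langle q_j,r_\sigma-x\rangle$ on $Q$, and $\max_Qg=\rho(\sigma)$. Take an optimal vertex $(x,z)$ of the program
$$\max\{z:\ x\in Q,\ z\le\langle q_j,r_\sigma-x\rangle\text{ for all }j\},$$
and let $F$ be the smallest face of $Q$ containing $x$.

If $\dim F\ge k$, some nonzero direction $y$ of $F$ has $\langle q_1,y\rangle=\dots=\langle q_k,y\rangle$. We could then move $(x,z)$ both ways along $(y,-\langle q_1,y\rangle)$, which is impossible at a vertex. Hence $\dim F\le n-1$. In particular, if $k=1$ then $x$ is a position vector by Lemma 2, and $\mu(\sigma)=\rho(\sigma)$.

By the minimax theorem, $x$ minimizes $\langle q^*,\cdot\rangle$ over $Q$ for some convex combination $q^*$ of the $q_j$. This functional is therefore constant on $F$. Also $a_j=(q_j-q^*)/\delta$ lies in $[-1,1]^m$.

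Apply Lemmas 2 and 3, with $D=n$ for Theorem 2 and $D=m$ for Theorem 3. We obtain a position vector $v\in F$ with
$$\langle q_j,v-x\rangle=\delta\langle a_j,v-x\rangle\le71\,\delta D\Lambda\qquad\text{for all }j.$$
Thus $\mu(\sigma)\ge g(v)\ge\rho(\sigma)-71\,\delta D\Lambda$. ∎

The lower bounds need three more lemmas. From now on $\sigma$ is the identity, and $e=x-r_\sigma$ denotes the *displacement* of a point $x\in\Pi$.

**Lemma 4.** *Let $M$ be a set of labels and $\tau$ a ranking. Let $\tau'$ put each $i\in M$ in position $i$ and keep the other labels in the order given by $\tau$. Then*
$$\sum_{i\notin M}|r_\tau(i)-r_{\tau'}(i)|\le\sum_{i\in M}|r_\tau(i)-i|.$$

**Proof.** Fix a cut between two consecutive positions. In both rankings, the labels outside $M$ that precede the cut form an initial segment of the same order. The number of these labels that change side is thus the difference between the lengths of the two segments. This difference is at most the number of labels of $M$ that change side. Sum over all cuts. ∎

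A *system of size $\nu$* is an integer system $Bz=b$ with $\nu$ unknowns and at most $\nu$ equations, such that:

- every column of $B$ has $\ell_1$-norm at most 5;
- $\|b\|_\infty\le3$;
- there is a solution in $[0,1]^\nu$.

It is *solvable* if it has a solution in $\{0,1\}^\nu$. It is *$\eta$-far* if $\|Bz-b\|_1\ge\eta\nu$ for all $z\in\{0,1\}^\nu$.

For some rational $\eta\in(0,1]$, these two cases are NP-hard to distinguish. Indeed, consider formulas with three distinct variables per clause and five occurrences per variable. It is NP-hard to distinguish satisfiable ones from those in which every assignment falsifies a fixed positive fraction of the clauses [23]. For each clause, require its three literals and two new unknowns to sum to 3. A satisfied clause can be completed to an equality, while a falsified clause leaves an error of at least 1. Setting the variables to $1/2$ and the new unknowns to $3/4$ gives a fractional solution.

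Fix this $\eta$, and put $L=\lceil40/\eta\rceil$. Taking disjoint copies of a system preserves both cases. The system $2z_i=1$, $i\in[\nu]$, is $\eta$-far for every $\nu$.

**Lemma 5.** *Given a system of size $\nu$, put $N=(L+2)\nu$. One can construct in polynomial time a set $G\subseteq[N]$ and a rational $N\times N$ matrix $A$, with columns of $\ell_1$-norm at most 5, such that the following holds on $N$ labels.*

*(i) Some point of $\Pi$ has $Ae=0$ and $\sum_{i\in G}e_i=L\nu^2$. If the system is solvable, this point can be chosen to be a position vector.*

*(ii) If the system is $\eta$-far, every position vector satisfies $\sum_{i\in G}e_i\le(101/\eta)\|Ae\|_1$.*

**Proof.** Put $D=L\nu$, and let
$$Z=\{1,\dots,\nu\},\qquad G=\{\nu+1,\dots,2\nu\},\qquad M=\{2\nu+1,\dots,D\}.$$
Write $\bar e=\frac1\nu\sum_{i\in G}e_i$, and define
$$Ae=\big(e_M,\ (e_i-\bar e)_{i\in G},\ Be_Z-\bar e\,b\big),$$
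padded with zeros. Columns indexed by $Z$, $G$ and $M$ have norms at most $5$, $2+3$ and $1$ respectively. The other columns vanish.

(i) For $z\in\{0,1\}^\nu$, swap labels $i$ and $i+D$ for every $i\in G$, and for every $i\in Z$ with $z_i=1$. This gives $e_M=0$, $e_G=D\mathbf 1$ and $e_Z=Dz$. By convexity, every $z\in[0,1]^\nu$ is realized in this way by a point of $\Pi$. Choose $z$ with $Bz=b$.

(ii) First suppose that $e_M=0$. We claim that

$$\nu\bar e\le(9/\eta)\|Ae\|_1.\tag{4}$$

We may assume $\bar e>0$. Also $\bar e\le D$, because $G$ can at most occupy the last $\nu$ positions.

Each label of $Z\cup G$ either stays in the first $2\nu$ positions or *crosses* to the last $2\nu$ positions. Suppose that $s$ labels of $G$ cross. Each of them has $D-2\nu\le e_i\le D+\nu$. The other $\nu-s$ labels of $G$ have total displacement at most $s(\nu-s)$, since $G$ initially fills the end of the first $2\nu$ positions. Hence $\nu\bar e\le s(D+2\nu)$.

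If $\bar e\le(1-\eta/6)D$, the crossing labels give
$$\|Ae\|_1\ge s\Big(\frac{\eta D}6-2\nu\Big)\ge\nu\bar e\,\frac{\eta L/6-2}{L+2}\ge\frac\eta9\,\nu\bar e.$$

Otherwise, let $z\in\{0,1\}^\nu$ record which labels of $Z$ cross. Then $\|e_Z-Dz\|_1\le2\nu^2$, and
$$\|Be_Z-\bar e\,b\|_1\ge D\|Bz-b\|_1-10\nu^2-3\nu(D-\bar e)\ge\eta\nu D\Big(1-\frac14-\frac12\Big)\ge\frac\eta4\,\nu\bar e.$$
This proves (4).

For an arbitrary ranking, Lemma 4 gives a ranking whose displacement $e'$ satisfies $e'_M=0$ and $\|e-e'\|_1\le2\|e_M\|_1\le2\|Ae\|_1$. Thus $\|Ae'\|_1\le11\|Ae\|_1$. Applying (4) to $e'$ yields $\nu\bar e\le(99/\eta+2)\|Ae\|_1$, which proves (ii). ∎

The next lemma detects a large value of $\|Ae\|_1$ with few linear tests.

**Lemma 6.** *There is an absolute integer $C\ge2$ with the following property. Let $1\le t\le N$, and let $\beta$ be the least power of 4 with $\beta t\ge N$. One can construct, in time polynomial in $NC^t$, a set $H\subseteq\{-1,0,1\}^N$ with $|H|\le NC^t$ such that*
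$$\max_{h\in H}\langle h,y\rangle\ge\frac{\|y\|_1}{4\sqrt\beta}\qquad\text{for all }y\in\mathbb R^N.$$

**Proof.** We use the Margulis–Gabber–Galil graphs [24, Section 8]. For some absolute $\xi>0$ and every square $\beta$, there is an explicit 8-regular multigraph on $\beta$ vertices in which each set $S$ of at most $\beta/2$ vertices has at least $\xi|S|$ outside neighbours.

In this graph, the mean distance to a set of density $\pi$ is $O(1+\log(1/\pi))$. Indeed, its neighbourhoods grow by a factor $1+\xi$ per step until they cover more than half of the graph. After that, their complements shrink by the same factor.

Identify the vertices with the rows $h_v$ of the Sylvester–Hadamard matrix of order $\beta$. Pad $y$ with zeros and split it into blocks $y^1,\dots,y^t$ of length $\beta$.

For a nonzero block, $X_v=|\langle h_v,y^j\rangle|/\|y^j\|_2$ has mean square 1. So there is an integer $l_j\ge0$ for which
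$$S_j=\{v:X_v\ge2^{l_j-1}\}$$
has density at least $8^{-l_j}/4$. Otherwise the mean square would be at most $\frac14+\frac14\sum_{l\ge0}4^l8^{-l}=\frac34$. The mean distance to $S_j$ is then at most $C_1(l_j+1)$, for an absolute integer $C_1$.

To form a member of $H$, choose a vertex, choose $t$ walks from it of total length at most $C_1t$, and choose $t$ coefficients in $\{-1,0,1\}$. Block $j$ is the $j$th coefficient times the row at the end of the $j$th walk. Then delete the padding coordinates. This construction does not depend on $y$, and for a suitable $C$ it gives
$$|H|\le\beta\,3^t\,2^{(C_1+1)t}\,8^{C_1t}\le NC^t.$$

Give each nonzero block the cost $l_j+1$ and the value $2^{l_j-1}\|y^j\|_2$. Taking a fraction $2^{-l_j}$ of each block costs at most $t$ and has value $\frac12\sum_j\|y^j\|_2$. A fractional knapsack problem has an optimal solution with at most one fractional item. Hence some set $J$ of blocks has value at least $\frac14\sum_j\|y^j\|_2$, and either has cost at most $t$ or is a singleton.

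In both cases some vertex has total distance at most $C_1t$ to the sets $S_j$, $j\in J$. In the first case this follows by averaging. In the second, take a vertex of the set itself. Walk to these sets, choose the signs that make each contribution positive, and use coefficient zero outside $J$. The resulting $h\in H$ satisfies
$$\langle h,y\rangle\ge\frac14\sum_j\|y^j\|_2\ge\frac{\|y\|_1}{4\sqrt\beta}.\qquad∎$$

**Proof of Theorem 2(b) and (c).** Multiplying all marginals by $\delta$ multiplies $\mu$, $\rho$ and the width by $\delta$. We may thus take $\delta=1$. By (2), appending labels of marginal zero to the end of $\sigma$ changes neither $\mu$ nor $\rho$. We may thus use fewer than $m$ labels.

*The construction.* Take a system of size $\nu$, with $N$, $A$ and $G$ as in Lemma 5. Take $1\le t\le N$, with $\beta$ and $H$ as in Lemma 6. Put $\kappa=\eta/(404\sqrt\beta)$, which is rational. The generators are the product distributions with marginals
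$$p^h=\tfrac12\mathbf 1+\tfrac1{12}\big(A^{\mathsf T}h-\kappa\mathbf 1_G\big),\qquad h\in H.$$
These vectors lie in $[0,1]^N$, because $\|A^{\mathsf T}h\|_\infty\le5$. Displacements sum to zero, so
$$12\,g(x)=\kappa\sum_{i\in G}e_i-\max_{h\in H}\langle h,Ae\rangle.$$

Let $T=\kappa L\nu^2/12$. Since $\beta<4N/t$, we have $T=\Omega(N^{3/2}\sqrt t)$ with an absolute constant. Lemmas 1, 5 and 6 give three conclusions.

- In all cases, $\rho(\sigma)\ge T$.
- If the system is solvable, $\mu(\sigma)\ge T$.
- If the system is $\eta$-far, then $g(r_\tau)\le0$ for every $\tau$, so $\sigma$ is maximal.

*The parameters.* Suppose that $n/(2C)\le N\le n/C$, and put
$$t=\min\{N,\lfloor\log_C(k/N)\rfloor\}.$$
Then $t\ge1$ and $|H|\le k$. Moreover,
$$\lfloor\log_C(k/N)\rfloor\ge\lfloor1+\log_C(k/n)\rfloor\ge\frac{\log_2(2k/n)}{2\log_2C}.$$
Hence $T=\Omega(n\Lambda)$, again with an absolute constant.

For (b), if $n\ge C(L+2)$, use the system $2z_i=1$ of size $\lfloor n/(C(L+2))\rfloor$. For smaller $n$, the quantity $n\Lambda\le n^2$ is bounded, and Example 1 suffices.

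For (c), start from a system of size $\nu_0$. Since $n\ge m^\gamma$, some $m$ polynomial in $\nu_0$ gives $n\ge C(L+2)\nu_0$. Take as many disjoint copies of the system as the condition $N\le n/C$ allows. Then $N\ge n/(2C)$. The construction takes polynomial time because $NC^t\le k\le m^{1/\gamma}$, and it separates solvable systems from $\eta$-far ones as required. ∎

**Proof of the lower bounds in Theorem 3.** Again take $\delta=1$. Start from an instance of the preceding proof, before zero labels are appended. It has $N\le\min\{m,2n\}$ labels, including in the case of Example 1. Let $p^1,\dots,p^k$ be its marginal vectors, and put $s=\lfloor m/N\rfloor\ge m/(4n)$.

Place its $i$th label in position $si$ of $\sigma$. Fill the remaining positions with a set $M$ of new labels. In model $j$, give the old labels the precise marginals $p^j$, and give each new label the interval $[0,1]$. Since displacements sum to zero,
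$$g(x)=\min_j\sum_{i\notin M}\big(\tfrac12-p_i^j\big)e_i-\tfrac12\sum_{i\in M}|e_i|.$$

We have $|\frac12-p^j_i|\le\frac12$. By Lemma 4, returning the labels of $M$ to their positions cannot decrease $g$ at a ranking.

Rankings that fix $M$ correspond to rankings of the old labels, with all displacements multiplied by $s$. The same holds for their convex combinations. Thus $\mu$ is multiplied by exactly $s$, and $\rho$ by at least $s$. Both lower bounds follow after dividing $c$ by 4. ∎

**Proof of Proposition 2.** Put $N=\lfloor m/2\rfloor-1$. Theorem 2(b), with $N$ labels, $k=2^N$ and $\delta=1$, gives marginal vectors $p^1,\dots,p^k$ and a maximal ranking $\sigma$ with $\rho(\sigma)=\Omega(N^2)$. Call these labels the *core*.

Add one *gate* label and $m-N-1\ge N+1$ *selector* labels. Choose a map $j$ from selector strings onto $[k]$ that takes the same value on complementary strings.

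The tree reads the gate, then the selectors, then the core. The gate is relevant with probability $1/2$.

- If the gate is irrelevant, all selectors are 0 and all core labels are 1.
- If the gate is relevant, every selector has the conditional interval $[0,1]$. Given the selector string $z$, the core has the product distribution with marginals $p^{j(z)}$.

Let $\sigma'$ list the core in the order $\sigma$, then the gate, then the selectors. Every compatible distribution has core marginals $(\mathbf 1+p)/2$, with $p$ in the convex hull of the $p^j$. By (2), $\rho(\sigma')\ge\rho(\sigma)/2$.

For each $j$, choose a selector string mapped to $j$. Given a relevant gate, put probability $1/2$ on this string and $1/2$ on its complement. The resulting distribution is compatible with the tree. Its marginals are $(\mathbf 1+p^j)/2$ on the core, $1/2$ on the gate, and $1/4$ on every selector.

Under this distribution, the regret of any ranking is at least half the regret of its core order under $p^j$, with equality for $\sigma'$. A ranking that dominated $\sigma'$ would therefore restrict to one that dominates $\sigma$. So $\sigma'$ is maximal. ∎
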